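# Recurrence and Amenability Decide the Scalability of the DSCP Algorithm for Networked Multi-agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when the distributed scalable coupled policy (DSCP) algorithm of Dai, Wang, Yu and Ren can learn in a number of iterations independent of the number $N$ of agents, on networks of bounded degree. Suppose first that the learning rates, of any size, at most double between iterations. We prove that the policy executed by the agents can be learned in $N$-independent time if and only if the random walk on the networks is recurrent. This holds on all planar networks, whereas three-dimensional tori and expanders need $\Theta(N)$ iterations. For unrestricted learning rates on vertex-transitive networks, the exact condition becomes amenability. The policy that DSCP outputs is never learned in $N$-independent time. With bounded rates it needs $\Theta(N^2)$, $\Theta(N\log N)$ and $\Theta(N)$ iterations on tori of dimension one, two and at least three. No concavity of the objective is assumed.

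## I. Introduction

In networked multi-agent reinforcement learning (NMARL), many agents improve a common objective using information from nearby agents. Locality keeps each iteration cheap. To be useful on large networks, an algorithm must also keep the number of iterations under control.

### A. Related literature

Localized policy gradient methods were developed in [2]. The recent analysis [3] measures stationarity per agent, as we do. In both works each policy has only its own parameter. Dai, Wang, Yu and Ren [1] let a policy depend on the parameters of nearby agents. Their DSCP algorithm combines the two-horizon sampling of [4] with a push-sum tracker [5], through which every agent estimates all parameters. They prove that, on a fixed network, the tracking error and the gradient tend to zero. Their constants depend on $N$ and on the mixing rate.

Similar trackers are standard in distributed Nash equilibrium seeking [6]. Their redundancy under local interactions is known, and [7], [8] propose designs with fewer copies of each variable.

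Network geometry enters other consensus problems in ways that the spectral gap does not capture. Noisy consensus loses coherence on lattices of dimension at most two [9]. Decentralized stochastic gradient descent can work on infinite graphs [10]. Hitting times govern the influence of stubborn agents [11] and the cost of token algorithms [12]. We know of no earlier characterization of the networks on which DSCP has size-independent iteration complexity.

### B. Motivation

Scalability in [1] refers to the locality of the sampled information. The tracker, however, averages over the whole network, which suggests that learning slows down as $N$ grows. On the other hand, an agent only uses its estimates of nearby parameters, and these may become useful long before global consensus. This leads to the question: *On which networks can DSCP learn in a number of iterations that does not depend on the number of agents?*

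### C. Contribution

(i) **A recurrence criterion**: For learning rates that at most double per iteration, DSCP is scalable exactly on recurrent families of networks (Theorem 1). These rates include all constant and decreasing schedules, however they are scaled with $N$. In particular, high connectivity harms scalability.

(ii) **An amenability criterion**: For arbitrary rates on vertex-transitive networks, DSCP is scalable exactly on amenable families (Theorem 2).

(iii) **Finite-time bounds**: The output policy is learned within a multiple of the hitting time. For bounded rates this is sharp on tori and expanders (Theorem 3). On large rings, a constant rate gives the executed policy a complexity that is polynomial in the accuracy and free of $N$ (Theorem 4).

Sections II and III give the setting. Section IV states the results, Section V applies them, and Section VI concludes. The proofs are in the Appendix.

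## II. Preliminaries

### A. Notations

The Euclidean norm is $\|\cdot\|$. For $y=(y_1,\dots,y_N)$ and $z=(z_1,\dots,z_N)$ with blocks in $\mathbb R^d$, put $\langle y,z\rangle=\frac1N\sum_jy_j^\top z_j$ and $|y|^2=\langle y,y\rangle$. The positive constants $C,c$ may change between lines. They depend only on $D,\kappa,\gamma,R,B,L$, introduced below, and never on $N$.

### B. Network

Networks are finite, undirected and connected, with $N\ge2$ agents. Let $\mathcal N_i^r$ be the ball of radius $r$ around $i$, and let $\mathcal N_i=\mathcal N_i^1$. We assume that $n_i=|\mathcal N_i|\le D$, with the same $D$ throughout a family of networks.

Let $P$ be the random walk with $P(i,l)=1/n_i$ for $l\in\mathcal N_i$. The weight matrix of [1] is $P^\top$. Define

$$q_s(i,j)=\frac{P^s(i,j)}{n_j},\qquad m_{i,t}=\sum_lq_t(i,l),\qquad G_j(T)=\sum_{s=0}^Tq_s(j,j),\qquad \mathcal R(T)=\frac1N\sum_j\frac1{G_j(T)}.$$

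The kernel $q_s$ is symmetric, $1/D\le m_{i,t}\le1$, and $G_j(T)\ge1/D$. Let $H$ be the largest expected time for the walk, started from stationarity, to hit a given agent.

We use standard spectral facts [13]. The symbol $\sum_\lambda$ denotes a sum over the eigenpairs $(\lambda,\varphi)$ of $P$, orthonormal for the norm $\|\varphi\|_n^2=\sum_in_i\varphi(i)^2$. Then

$$q_s(i,j)=\sum_\lambda\lambda^s\varphi(i)\varphi(j),\qquad \lambda\ge-1+\frac2D,\qquad 1-\lambda\le D(1-|\lambda|),\tag{1}$$

$$\sum_{\lambda\ne1}\frac{(\varphi(i)-\varphi(j))^2}{1-\lambda}\le\operatorname{dist}(i,j),\qquad \sum_{\lambda\ne1}\frac{\varphi(j)^2}{1-\lambda}\le\frac HN,\qquad \frac N4\le\sum_{\lambda\ne1}\frac1{1-\lambda}\le H.\tag{2}$$

The three sums in (2) equal the effective resistance, the mean hitting time of $j$ from stationarity divided by $\sum_in_i$, and the stationary average of these hitting times.

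On a vertex-transitive network we write $p_s=P^s(j,j)$ and $G(T)=G_j(T)$. Here $p_{s+1}\ge p_s/D$, and $p_{2T+2}/p_{2T}$ is nondecreasing in $T$ by the Cauchy–Schwarz inequality.

**Definition 1.** A family $\mathfrak G$ of networks is *recurrent* if $\sup_{\mathfrak G}\mathcal R(T)\to0$ as $T\to\infty$. A family of vertex-transitive networks is *amenable* if $\inf_{\mathfrak G}p_{2T+2}/p_{2T}\to1$.

Recurrence says that, from most agents, the walk returns many times within a period independent of $N$. Amenability says that return probabilities decay subexponentially, uniformly in the family. It is a finite form of Kesten's criterion [14].

## III. The NMARL problem and the DSCP algorithm

### A. The NMARL problem setup

We use the model of [1]. Agent $i$ has its own transition kernel $\mathcal P_i(s_i'|s_i,a_i)$ and a reward $r_i(s_{\mathcal N_i},a_{\mathcal N_i})$. Its policy $\pi_i(a_i|s_i,\theta)$ is a mass function or a density, and depends on $\theta$ only through $(\theta_l)_{l\in\mathcal N_i^\kappa}$. We take $\kappa\ge2$, the range in which DSCP uses its tracker. For $\gamma\in(0,1)$, the objective is

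$$J(\theta)=\frac1N\,\mathbb E\sum_{\tau\ge0}\gamma^\tau\sum_ir_{i,\tau}.$$

An *instance* is such a problem satisfying the following conditions from [1].

**Assumption 1.** All rewards satisfy $|r_i|\le R$. All scores $\nabla_{\theta_j}\log\pi_i$ have norm at most $B$ and are $L$-Lipschitz in $\theta$.

Put $g(\theta)=N\nabla J(\theta)$. This is the gradient of $J$ for the inner product $\langle\cdot,\cdot\rangle$.

**Definition 2.** A random parameter $z$ is an *$\epsilon$-solution* if $\mathbb E|g(z)|^2\le\epsilon$ and $\mathbb EJ(z)\ge J(0)-\epsilon$.

The normalization is needed because $\|\nabla J\|^2\le C/N$ everywhere. The second condition rules out making the gradient small by jumping to a poor saturated policy.

### B. DSCP algorithm

Initially $\theta_{j,1}=\breve\theta^i_{j,1}=0$ and $\omega_{i,1}=1$. In iteration $t$, agent $i$ computes

$$\omega_{i,t+1}=\sum_lP(l,i)\omega_{l,t},\qquad \hat\theta^i_{j,t}=\frac1{\omega_{i,t+1}}\sum_lP(l,i)\breve\theta^l_{j,t}.$$

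It then acts in a fresh episode with the parameter vector $\hat\theta^i_t=(\hat\theta^i_{j,t})_j$. Independent horizons are drawn with $\mathbb P(T_1=\tau)=(1-\gamma)\gamma^\tau$ and $\mathbb P(T_2\ge\tau)=\gamma^{\tau/2}$. Agent $j$ forms

$$v_{j,t}=\frac1{1-\gamma}\Big(\sum_{\tau=0}^{T_2}\gamma^{\tau/2}\sum_{l\in\mathcal N_j^{\kappa+1}}r_{l,T_1+\tau}\Big)\sum_{i\in\mathcal N_j^\kappa}\nabla_{\theta_j}\log\pi_i(a_{i,T_1}|s_{i,T_1},\hat\theta^j_t).$$

The updates are

$$\theta_{j,t+1}=\theta_{j,t}+\frac{\eta_{j,t}}Nv_{j,t},\qquad \breve\theta^i_{j,t+1}=\sum_lP(l,i)\breve\theta^l_{j,t}+P(j,i)N(\theta_{j,t+1}-\theta_{j,t}).$$

The rates $\eta_{j,t}\ge0$ are deterministic, and we allow them to depend on the agent. They are *gradual* if $\eta_{j,t+1}\le2\eta_{j,t}$ for all $j,t$. The schedule $c_\theta/t$ of [1] is gradual for every $c_\theta$. Let $\mathcal F_t$ be the history before iteration $t$.

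DSCP returns the *output parameter* $\theta_t$. We call $x_t=(\hat\theta^j_{j,t})_j$ the *executed parameter*. Only the estimates $\hat\theta^i_{j,t}$ with $i\in\mathcal N_j^{2\kappa}$ enter a policy or a score, so we measure local error by

$$e_{j,t}(y)=\max_{i\in\mathcal N_j^{2\kappa}}\|\hat\theta^i_{j,t}-y_j\|.$$

All our positive proofs also make $\frac1N\sum_je_{j,t}(x_t)^2$ small. Thus $x_t$ does describe the policy being executed.

**Definition 3.** DSCP is *scalable* on $\mathfrak G$ with a class of rates if the following holds. For all model constants and all $\epsilon\in(0,1)$ there is $T$ such that, for every instance on every network in $\mathfrak G$, some rates in the class make $x_t$ an $\epsilon$-solution for some $t\le T$.

The rates that we construct depend only on the family, the network, $\epsilon$ and the model constants. The lower bounds hold even for rates tuned to the instance.

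## IV. Scalability analysis

### A. Intermediate lemmas

**Lemma 1.** For all $i,j,t$,

$$\hat\theta^i_{j,t}=\frac1{m_{i,t}}\sum_{k<t}q_{t-k+1}(i,j)\,\eta_{j,k}v_{j,k},\qquad \theta_{j,t}=\frac1N\sum_{k<t}\eta_{j,k}v_{j,k}.\tag{3}$$

Lemma 1 shows that each update diffuses away from its author, who retains only the part that the walk brings back. At a constant rate, the total weight of all past gradients is at most of order $\eta G_j(t)$. If $G_j(t)$ stays bounded, the signal can only be amplified by amplifying the newest noisy sample as well.

**Lemma 2.** We have $\|v_{j,t}\|\le C$, $\|g_j(y)\|\le C$ and $|g(y)-g(z)|\le C|y-z|$. Moreover,

$$\big\|\mathbb E[v_{j,t}|\mathcal F_t]-g_j(y)\big\|\le C\sum_{l\in\mathcal N_j^{2\kappa+2}}e_{l,t}(y).\tag{4}$$

Lemma 2 localizes the smoothness estimates of [1], which removes their dependence on $N$.

**Lemma 3.** (i) For $i\in\mathcal N_j^{2\kappa}$ and integers $u,S\ge0$,

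$$\sum_{s=0}^S|q_{s+u}(i,j)-q_s(j,j)|\le C\big(u+\sqrt{G_j(S)}\big).$$

(ii) Let $\delta_j(t,S)$ be the maximum of $|m_{i,t'}-m_{j,t}|$ over $i\in\mathcal N_j^{2\kappa}$ and $t\le t'\le t+S$. Then $\frac1N\sum_j\delta_j(t,S)^2\le C(1/t+S^2/t^2)$.

When $G_j(S)$ is large, the disagreement between nearby agents is therefore small compared with the retained weight. Global consensus is not required.

**Lemma 4.** Let $\epsilon\in(0,1)$, $0<h\le c\epsilon$ and $M=\lceil C/(h\epsilon)\rceil$. Let $y_1=0$ and $y_{\ell+1}=y_\ell+hu_\ell$ be adapted to a filtration $(\mathcal H_\ell)$, where the blocks of $u_\ell$ obey the bound on $v_{j,t}$. Suppose that

$$\mathbb E\big|\mathbb E[u_\ell|\mathcal H_\ell]-g(y_\ell)\big|^2\le c\epsilon\qquad(\ell\le M).$$

Then, for some $\ell\le M$, every $z$ with $\mathbb E|z-y_\ell|^2\le c\epsilon^2$ is an $\epsilon$-solution.

This is the usual argument for nonconvex stochastic gradient methods [15]. The next lemma supplies the hard instances.

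**Lemma 5.** For every nonempty set $A'$ of agents and every $K\ge1$, there is an instance with $d=1$, $R=B=2$ and $L=4$ that has the following property. Let $z_j=\sum_{k<t}\beta_{j,k}\eta_{j,k}v_{j,k}$ with deterministic $\beta_{j,k}>0$. Suppose that each $j\in A'$ satisfies one of these conditions:

(a) its rates are gradual and $\sum_{k<t}\beta_{j,k}\le K$;

(b) $\displaystyle\sum_{1<k<t}\ \max_{l<k}\sum_{k'=l+1}^k\frac{\beta_{j,l}}{q_{k'-l+1}(j,j)}\le K$.

Then $z$ is not an $\epsilon$-solution for any $\epsilon<c|A'|/(NK^2)$.

Neither condition limits the size of the rates.

### B. Main results

**Theorem 1.** DSCP is scalable on $\mathfrak G$ with gradual rates if and only if $\mathfrak G$ is recurrent. More precisely:

(i) If $\mathfrak G$ is recurrent, the rates can be chosen in $[0,1]$. On vertex-transitive networks they can be common to all agents.

(ii) For every network and every $T$, there is an instance on which no gradual rates make any of $x_1,\dots,x_T$ an $\epsilon$-solution with $\epsilon<c\,\mathcal R(T)^3$.

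The schedule in (i) has stages of rapidly decreasing length. Each stage deposits one gradient step, and the remaining stages finish before that deposit has diffused away.

**Theorem 2.** Let $\mathfrak G$ consist of vertex-transitive networks. DSCP is scalable on $\mathfrak G$ with arbitrary rates if and only if $\mathfrak G$ is amenable. In that case the rates can be common to all agents.

Theorem 2 shows that gradualness is essential in Theorem 1. Without it, agents can make one very large update and then wait until it is nearly flat around them. This works on tori of every dimension, but no schedule works on large vertex-transitive expanders.

**Theorem 3.** (i) On every network, the constant rate $\eta=c\epsilon N/H\le1$ makes both $\theta_t$ and $x_t$ $\epsilon$-solutions for some $t\le CH/\epsilon^2$.

(ii) On every network there is an instance on which $\theta_t$ is not a $c$-solution for any $t\le N$ under gradual rates, nor for any $t\le c\log N$ under arbitrary rates.

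(iii) On every vertex-transitive network there is an instance with two states and two actions per agent that has the following property. If $T\le cNG(T)$ and all rates lie in $[0,1]$, then none of $\theta_1,\dots,\theta_T$ is a $c$-solution.

On a large recurrent network, the agents can therefore execute a good policy long before DSCP can output one. This is consistent with [1], where the network is fixed as $t\to\infty$.

**Remark 1.** The instance in Lemma 5 has a continuous action component, which is used to handle unbounded rates. For rates at most $\bar\eta$, the obstruction is present in every instance, since (3) gives $\|\hat\theta^i_{j,t}\|\le C\bar\eta G_j(t)$. Under the coupled softmax policy of [1], every action thus keeps a probability bounded away from zero as long as $\max_jG_j(t)$ is bounded.

### C. Extended result for a constant learning rate

The schedule of Theorem 1 is very long when $\epsilon$ is small. On rings, a simple schedule gives a polynomial bound.

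**Theorem 4.** Let $T\ge2$, and run DSCP with the constant rate $\eta=T^{-3/8}$ on a ring with $N\ge\sqrt T$ agents. Then $x_t$ is a $CT^{-1/8}\log T$-solution for some $t\le T$.

## V. Examples

### A. Planar networks

Benjamini and Schramm [16] proved that every local weak limit of finite planar graphs of uniformly bounded degree, rooted at a uniform vertex, is almost surely recurrent. This implies that the planar networks with a given $D$ form a recurrent family.

Indeed, otherwise there are planar networks $\mathcal G_T$ with $\mathcal R(T)\ge r>0$. By compactness, a subsequence has a local weak limit with root $o$. Since $1/G_o(S)$ is a bounded local function that is nonincreasing in $S$, the limit satisfies $\mathbb E[1/G_o(S)]\ge r$ for all $S$. This contradicts its recurrence.

By Theorem 1, DSCP is scalable with gradual rates on all planar networks of bounded degree.

### B. Tori and expanders

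On tori of dimension $k$ with equal sides, $p_s\asymp(1+s)^{-k/2}+1/N$. The hitting time $H$ has order $N^2$, $N\log N$ and $N$ for $k=1$, $k=2$ and $k\ge3$, respectively. On expanders, $H\asymp N$ and $G(N)\asymp1$ (see [13]).

Tori of fixed dimension are amenable, because $p_{2T+2}/p_{2T}\ge p_{2T}^{1/T}$. Expanders of growing size are not, because $p_{2T+2}\le\lambda_*^2p_{2T}+1/N$ and $p_{2T}\ge D^{-2T}$, where $\lambda_*=\max_{\lambda\ne1}|\lambda|$.

For small fixed $\epsilon$, Theorems 1–3 give the following worst-case iteration counts.

| Network | Executed, gradual rates | Executed, arbitrary rates | Output, rates in $[0,1]$ |
|---|---|---|---|
| Ring | $O(1)$ | $O(1)$ | $\Theta(N^2)$ |
| Torus, $k=2$ | $O(1)$ | $O(1)$ | $\Theta(N\log N)$ |
| Torus, $k\ge3$ | $\Theta(N)$ | $O(1)$ | $\Theta(N)$ |
| Vertex-transitive expander | $\Theta(N)$ | unbounded | $\Theta(N)$ |

Dimension two is borderline. By Theorem 1(ii), gradual rates need $\exp(\Omega(\epsilon^{-1/3}))$ iterations on large two-dimensional tori, so Theorem 4 has no polynomial analogue there.

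## VI. Conclusions

Whether DSCP can learn in size-independent time is decided by recurrence for gradual rates, and by amenability for arbitrary rates on vertex-transitive networks. In both cases it is the executed policy that should be kept. The lower bounds concern the tracker of DSCP with deterministic rates, and do not apply to localized designs such as [7], [8]. The optimal dependence on $\epsilon$ remains open, as does the criterion for arbitrary rates without vertex-transitivity.

## VII. Appendix

### A. Proof of Lemma 1

Unrolling the updates gives $\breve\theta^i_{j,t}=\sum_{k<t}P^{t-k}(j,i)\eta_{j,k}v_{j,k}$ and $\omega_{i,t+1}=\sum_lP^t(l,i)=n_im_{i,t}$. Substitute these into the definition of $\hat\theta^i_{j,t}$ and use $P^s(j,i)=n_iq_s(i,j)$. The formula for $\theta_{j,t}$ is immediate. ∎

### B. Proof of Lemma 2

Balls of radius $r$ have at most $D^r$ agents, so Assumption 1 bounds $v_{j,t}$. Averaging over the horizons gives

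$$\mathbb E[v_{j,t}|\mathcal F_t]=\sum_{\tau,\tau'\ge0}\gamma^{\tau+\tau'}\,\mathbb E\Big[\sum_{l\in\mathcal N_j^{\kappa+1}}r_{l,\tau+\tau'}\sum_{i\in\mathcal N_j^\kappa}\nabla_{\theta_j}\log\pi_i(a_{i,\tau}|s_{i,\tau},\hat\theta^j_t)\,\Big|\,\mathcal F_t\Big].$$

If every agent's estimate equals $y$, this expression is $g_j(y)$ by [1, Theorem 2]. In particular, $\|g_j(y)\|\le C$.

Let $e$ be the sum on the right of (4), and replace all estimates by $y$. Each score changes by at most $Ce$. The integrand involves only the agents in $\mathcal N_j^{\kappa+2}$, which evolve independently given the initial state. Since scores are bounded, each of their action distributions changes by at most $Ce$ in total variation. The law of their trajectory up to time $\tau+\tau'$ therefore changes by at most $C(\tau+\tau'+1)e$. Summing against $\gamma^{\tau+\tau'}$ proves (4).

The same comparison with all estimates equal to $z$ gives $\|g_j(z)-g_j(y)\|\le C\sum_{l\in\mathcal N_j^{2\kappa+2}}\|z_l-y_l\|$. Squaring and summing over $j$ proves the Lipschitz bound. ∎

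### C. Proof of Lemma 3

(i) By (1) and $\sum_\lambda\varphi(j)^2=1/n_j$,

$$\sum_{s\ge0}|q_{s+1}(i,j)-q_s(i,j)|\le\sum_{\lambda\ne1}|\varphi(i)\varphi(j)|\frac{1-\lambda}{1-|\lambda|}\le D.$$

Hence the shift by $u$ contributes at most $Du$. By the Cauchy–Schwarz inequality,

$$\Big(\sum_{s=0}^S|q_s(i,j)-q_s(j,j)|\Big)^2\le\Big(\sum_{s=0}^S\sum_\lambda|\lambda|^s\varphi(j)^2\Big)\sum_{\lambda\ne1}\frac{(\varphi(i)-\varphi(j))^2}{1-|\lambda|}.$$

The last sum is at most $2\kappa D$ by (1) and (2). For $\lambda<0$ we have $\sum_{s\le S}\lambda^s\ge0$ and $\sum_s|\lambda|^s\le D$. The first factor is thus at most $G_j(S)+D\le CG_j(S)$.

(ii) The vector $m_t=(m_{i,t})_i$ equals $P^t\psi$, where $\psi(i)=1/n_i$ and $\|\psi\|_n^2\le N$. By (1), $|\lambda|^t(1-\lambda)\le D/t$. Therefore

$$\|m_{t+1}-m_t\|_n\le\frac{D\sqrt N}t,\qquad \sum_{\text{edges }\{i,l\}}(m_{i,t}-m_{l,t})^2=\sum_in_im_{i,t}\big((I-P)m_t\big)_i\le\frac{DN}t.$$

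Bound $\delta_j(t,S)$ using $S$ time increments and a path of length at most $2\kappa$. Each vertex and edge is used for at most $C$ agents $j$, so the triangle inequality in $\ell^2$ gives the claim. ∎

### D. Proof of Lemma 4

Lemma 2 and the inequality $2\langle g,u\rangle\ge|g|^2-|u-g|^2$ give

$$\mathbb EJ(y_{\ell+1})-\mathbb EJ(y_\ell)\ge\frac h2\big(\mathbb E|g(y_\ell)|^2-c\epsilon-Ch\big).$$

For small $c$, the right side is at least $h\epsilon/16$ whenever $\mathbb E|g(y_\ell)|^2>\epsilon/4$. Since $|J|\le R/(1-\gamma)$, there is a first $\ell\le M$ with $\mathbb E|g(y_\ell)|^2\le\epsilon/4$. For this index, $\mathbb EJ(y_\ell)\ge J(0)$. Both $J$ and $g$ are $C$-Lipschitz for $|\cdot|$, which yields the statement about $z$. ∎

### E. Proof of Lemma 5

*Step 1: The instance.* Choose greedily $A\subseteq A'$ with pairwise distances greater than $\kappa+1$ and $|A|\ge|A'|/D^{\kappa+1}$. Every agent has one state. Agents outside $A$ have one action and zero reward. Put

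$$I=[-\pi/3,\,2\pi/3],\qquad f(x)=\cos^2(x-\pi/6)\,\mathbf 1_I(x),\qquad \mu=c/K\le1/4.$$

An agent $j\in A$ plays an independent pair $(a,b)$ and receives the reward $1+b$. Here $a-\theta_j$ has the standard logistic distribution, and $b$ is a bit with mean $\frac12+\mu f(\theta_j)$.

The score of $a$ is $\tanh((a-\theta_j)/2)$, which is $\frac12$-Lipschitz and uniformly distributed on $(-1,1)$. The score of $b$ is $3$-Lipschitz and at most $4\mu$ in absolute value. Assumption 1 therefore holds with the stated constants, and

$$J(\theta)=\text{const}+\frac\mu{(1-\gamma)N}\sum_{j\in A}f(\theta_j).\tag{5}$$

Fix $j\in A$ and omit it from the notation. No other agent in $\mathcal N_j^{\kappa+1}$ is rewarded, so $v_k=Z_k(V_k+\zeta_k)$. The reward factor $Z_k$ lies in $[1,C]$, and $\zeta_k$ is the score of the bit. The variable $V_k$ is uniform on $(-1,1)$ and independent of $(\mathcal F_k,Z_k,\zeta_k)$. Given $\mathcal F_k$, the density of $v_k$ is thus at most $1/2$.

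Generate the bits by thresholding independent uniform variables, and include these variables in the filtration. Let $Z_k^0$ be the reward factor obtained with threshold $1/2$, and set $\xi_k=Z_k^0V_k$. The $\xi_k$ are independent and symmetric, with densities at most $1/2$. The sequence $(\xi_{k'})_{k'\ge k}$ is independent of $\mathcal F_k$. Moreover,

$$v_k=\xi_k\ \text{ if }x_k\notin I,\qquad \mathbb E|v_k-\xi_k|\le C\mu\,\mathbb P(x_k\in I).\tag{6}$$

*Step 2: Visits to $I$.* Let $w_k=\beta_k\eta_k$ and $w^*=\max_{k<t}w_k$, where empty maxima are zero. We claim that

$$\sum_{k<t}w_k\,\mathbb P(x_k\in I)\le2w^*+CK.\tag{7}$$

Assume (a). For $k\ge2$, (3) expresses $x_k$ as an $\mathcal F_{k-1}$-measurable term plus a multiple of $v_{k-1}$, with coefficient at least $D^{-3}\eta_{k-1}$. The density bound gives $\eta_{k-1}\mathbb P(x_k\in I)\le C$. By gradualness, $w_k\mathbb P(x_k\in I)\le C\beta_k$. The term $k=1$ is at most $w^*$, so (7) follows.

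Assume (b). Call $k$ a record if $w_k>2\max_{l<k}w_l$. The weights of the records sum to at most $2w^*$. For any other $k$ with $w_k>0$, choose $l<k$ with $w_l\ge w_k/2$.

For $k'>l$, define $\tilde x_{k'}$ by the formula for $x_{k'}$ in (3), with $v_{k''}$ replaced by $\xi_{k''}$ for all $k''>l$. Conditioning on $\mathcal F_l$ and on these $\xi_{k''}$, the density bound for $v_l$ gives

$$\mathbb P(\tilde x_{k'}\in I)\le\frac2{q_{k'-l+1}(j,j)\,\eta_l}.$$

By (6), the sequences $x$ and $\tilde x$ agree up to and including the first time after $l$ at which $x$ lies in $I$. Hence

$$w_k\mathbb P(x_k\in I)\le2w_l\sum_{k'=l+1}^k\mathbb P(\tilde x_{k'}\in I)\le4\sum_{k'=l+1}^k\frac{\beta_l}{q_{k'-l+1}(j,j)}.$$

Summing over $k$ proves (7).

*Step 3: The optimum is often missed.* Let $X=\sum_{k<t}w_k\xi_k$ and $I'=[\pi/12,2\pi/3]$. By (6) and (7), $\mathbb E|z_j-X|\le C\mu(K+w^*)$.

If $w^*\le12$, the symmetry of $X$ gives

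$$\mathbb P(z_j\in I')\le\mathbb P(X>0)+\mathbb P(|z_j-X|\ge\pi/12)\le\tfrac12+C\mu K.$$

If $w^*>12$, then $X$ has density at most $1/(2w^*)$, and

$$\mathbb P(z_j\in I')\le\mathbb P(|X|\le3+w^*/4)+\mathbb P(|z_j-X|>w^*/4)\le\tfrac12+C\mu K.$$

Choose the constant in $\mu$ so that both bounds are at most $5/8$.

*Step 4: Conclusion.* We have $f(0)=3/4$ and $f'^2=4f(1-f)$. Outside $I'$, $1-f\ge\sin^2(\pi/12)>1/16$. Thus $f-4f'^2\le\mathbf 1_{I'}$, and for every $j\in A$,

$$\mathbb E[f(0)-f(z_j)]+4\,\mathbb Ef'(z_j)^2\ge\tfrac34-\tfrac58=\tfrac18.$$

If $z$ is an $\epsilon$-solution, summing over $A$ and using (5) gives $|A|/(8N)\le5\epsilon/\mu^2$. ∎

### F. Proof of Theorem 1

(i) Take $h$ to be a sufficiently small multiple of $\epsilon$, and take $M$ from Lemma 4. Let $\alpha\in(0,1)$ be small in terms of $\epsilon,h,M$.

*Step 1: Stages.* Choose the lengths $S_M,S_{M-1},\dots,S_1$ in this order. Write

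$$U_\ell=\sum_{\ell'>\ell}S_{\ell'},\qquad \Gamma_{j,\ell}=\sum_{s=2}^{S_\ell+1}q_s(j,j)\ge G_j(S_\ell+1)-2.$$

At most $K\mathcal R(S)N$ agents satisfy $G_j(S)\le K$. By recurrence, we can therefore choose $S_\ell$, uniformly over $\mathfrak G$, so that $\Gamma_{j,\ell}\ge(U_\ell+1)/\alpha^2$ for all but $\alpha N/M$ agents.

Call an agent frozen if this fails for some $\ell$. There are at most $\alpha N$ frozen agents. For every other $j$, Lemma 3(i) gives

$$\frac1{\Gamma_{j,\ell}}\sum_{s=2}^{S_\ell+1}|q_{s+u}(i,j)-q_s(j,j)|\le C\alpha\qquad(i\in\mathcal N_j^{2\kappa},\ 0\le u\le U_\ell).\tag{8}$$

By Lemma 3(ii), choose $t_1$ so that $\delta_j=\delta_j(t_1,U_0)$ satisfies $\frac1N\sum_j\delta_j^2\le\alpha^2$ on every network. Put $t_{\ell+1}=t_\ell+S_\ell$. The total time $T=t_{M+1}$ is the same for all networks in $\mathfrak G$.

*Step 2: Rates.* Frozen agents use rate zero. For the others, set $\eta^0_{j,k}=hm_{j,t_1}/\Gamma_{j,\ell}$ for $t_\ell\le k<t_{\ell+1}$, and $\eta^0_{j,k}=0$ outside the stages. These agents use

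$$\eta_{j,k}=\max_{k'\ge k}2^{k-k'}\eta^0_{j,k'}.$$

These rates are gradual and at most $h\alpha^2$. Each stage adds one geometric ramp, so $\sum_k(\eta_{j,k}-\eta^0_{j,k})\le Mh\alpha^2$. On a vertex-transitive network no agent is frozen, and all rates coincide.

*Step 3: Comparison with gradient ascent.* Put $u_{j,\ell}=0$ for frozen $j$. For the other agents, take the convex combination

$$u_{j,\ell}=\frac1{\Gamma_{j,\ell}}\sum_{k=t_\ell}^{t_{\ell+1}-1}q_{t_{\ell+1}-k+1}(j,j)\,v_{j,k}.$$

Let $y_1=0$ and $y_{\ell+1}=y_\ell+hu_\ell$.

Fix $t_\ell\le t<t_{\ell+1}$, an unfrozen $j$, and $i\in\mathcal N_j^{2\kappa}$. In (3), the ramps contribute at most $CMh\alpha^2$. All remaining terms carry the factor $m_{j,t_1}/m_{i,t}$, which is at most $D$ and within $D\delta_j$ of $1$. Apart from this factor:

- a completed stage $\ell'<\ell$ contributes $hu_{j,\ell'}$ up to an error $Ch\alpha$, by (8) with $u=t-t_{\ell'+1}$;
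- the current stage contributes at most $Ch$, by (8) with $u=0$, and nothing if $t=t_\ell$.

Therefore, on every sample path,

$$e_{j,t}(y_\ell)\le Ch\,\mathbf 1_{\{t>t_\ell\}}+CMh(\alpha+\delta_j).\tag{9}$$

For frozen $j$ the left side is zero. Apply (4) and the tower property to the unfrozen agents, and $\|g_j\|\le C$ to the frozen ones. This gives

$$\big|\mathbb E[u_\ell|\mathcal F_{t_\ell}]-g(y_\ell)\big|^2\le C(h^2+M^2h^2\alpha^2+\alpha).$$

Also, (9) gives $|x_{t_\ell}-y_\ell|\le CMh\alpha$. For our choices of $h$ and $\alpha$, Lemma 4 shows that some $x_{t_\ell}$ is an $\epsilon$-solution.

(ii) Let $A'=\{j:G_j(T)\le2/\mathcal R(T)\}$. Since $1/G_j\le D$, we have $|A'|\ge N\mathcal R(T)/(2D)$. For $t\le T$, the parameter $x_t$ has the form in Lemma 5, with $\beta_{j,k}=q_{t-k+1}(j,j)/m_{j,t}$. Condition (a) holds on $A'$ with $K=2D/\mathcal R(T)$, which proves (ii).

If $\mathfrak G$ is not recurrent, then $\sup_{\mathfrak G}\mathcal R(T)$ is bounded away from zero. By (ii), DSCP is then not scalable. ∎

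### G. Proof of Theorem 2

On a vertex-transitive network $P$ is symmetric, and (3) reads $\hat\theta^i_{j,t}=\sum_{k<t}P^{t-k+1}(i,j)\eta_{j,k}v_{j,k}$.

*Sufficiency.* We first prove a quantitative form of the classical ratio limit property. Let $s$ be even and put $\sigma_s=1-p_{s+2}/p_s$. We have $p_s=\frac1N\sum_\lambda\lambda^s$, $1-\lambda\le D(1-\lambda^2)$ and $|1-\lambda^u|\le u(1-\lambda)$. Hence

$$p_s-p_{s+1}\le D\sigma_sp_s,\qquad |p_{s+u}-p_s|\le uD\sigma_sp_s.$$

Let $\phi$ be the difference of the coordinate vectors of $i$ and $j$. Then

$$|p_{s+u}-P^{s+u}(i,j)|=\tfrac12|\phi^\top P^{s+u}\phi|\le\tfrac12\|P^{s/2}\phi\|^2=p_s-P^s(i,j).$$

The nonnegative terms on the right sum to $n_j(p_s-p_{s+1})$ over $i\in\mathcal N_j$. This bounds $\|P^{s/2}\phi\|$ for adjacent agents. The triangle inequality along a path then gives

$$\Big|\frac{P^{s+u}(i,j)}{p_s}-1\Big|\le C(u+1)\sigma_s\qquad(i\in\mathcal N_j^{2\kappa}).\tag{10}$$

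Take $h$ and $M$ from Lemma 4, and let $\alpha>0$. By amenability, choose odd numbers $S_M,\dots,S_1$, in this order, so that $(U_\ell+1)\sigma_{S_\ell+1}\le\alpha$ throughout $\mathfrak G$. Here again $U_\ell=\sum_{\ell'>\ell}S_{\ell'}$. Put $t_1=1$ and $t_{\ell+1}=t_\ell+S_\ell$. All agents use the rate $h/p_{S_\ell+1}$ at time $t_\ell$, and zero at other times.

Let $y_1=0$ and $y_{\ell+1}=y_\ell+hv_{t_\ell}$. For $\ell'<\ell$, apply (10) with $s=S_{\ell'}+1$ and $u=t_\ell-t_{\ell'+1}\le U_{\ell'}$. It follows that $e_{j,t_\ell}(y_\ell)\le CMh\alpha$ for all $j$ and $\ell\le M$. For small $\alpha$, (4) and Lemma 4 show that some $x_{t_\ell}$ is an $\epsilon$-solution.

*Necessity.* If $\mathfrak G$ is not amenable, there is $\rho<1$ such that, for every $T$, some network in $\mathfrak G$ has $p_{2r+2}\le\rho^2p_{2r}$ for all $r\le T$. Using $p_{s+1}\ge p_s/D$ for odd indices, we obtain $p_{s+u}\le D^2\rho^up_s$ whenever $s+u\le2T$.

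For $t\le T$, apply Lemma 5 to $z=x_t$, with $A'$ the set of all agents. Here $\beta_{j,l}=p_{t-l+1}$, so

$$\frac{\beta_{j,l}}{q_{k'-l+1}(j,j)}\le D^3\rho^{t-k'}.$$

Condition (b) holds with $K=D^3/(1-\rho)^2$. Thus no rates make any $x_t$ with $t\le T$ an $\epsilon$-solution for $\epsilon<c(1-\rho)^4$. This threshold does not depend on $T$. ∎

### H. Proof of Theorem 3

(i) Let $h=c\epsilon/H$ and $\eta=Nh$. By (2), $\eta\le1$ and $h$ is admissible in Lemma 4 when $c$ is small. Put $q_\infty=1/\sum_in_i$ and $m_\infty=Nq_\infty$. By (3),

$$\|\hat\theta^i_{j,t}-\theta_{j,t}\|\le Ch\Big(N\sum_{s\ge0}|q_s(i,j)-q_\infty|+t\,|m_{i,t}-m_\infty|\Big).$$

The first term in parentheses is at most $DH$, by (1), (2) and the Cauchy–Schwarz inequality. For the second, $\|m_t-m_\infty\|_n\le\lambda_*^t\sqrt N$ and $t\lambda_*^t\le1/(1-\lambda_*)\le DH$. Hence

$$\frac1N\sum_je_{j,t}(\theta_t)^2\le Ch^2H^2=Cc^2\epsilon^2.$$

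Now use (4) and apply Lemma 4 with $y_t=\theta_t$ and $u_t=v_t$.

(ii) Apply Lemma 5 with $A'$ the set of all agents, $K=D$ and $\beta_{j,k}=1/N$. Under gradual rates, (a) holds for $t\le N$. Since $q_s(j,j)\ge D^{-s-1}$, the sum in (b) is at most $t^2D^{t+1}/N\le D(4D)^t/N$. Thus (b) holds for $t\le\log N/\log(4D)$.

(iii) Choose a set $A$ of at least $N/D^{\kappa+1}$ agents with pairwise distances greater than $\kappa+1$. Other agents have zero reward and uniform policies. Let $\chi(x)=\sin x$ for $|x|\le\pi/2$, and $\chi(x)=\operatorname{sign}x$ otherwise.

In its initial state, an agent $j\in A$ plays a bit with mean $\frac12+\frac14\chi(\theta_j)$ and receives that bit as its reward. It then enters an absorbing state with zero reward and a uniform policy. Thus $g_j(\theta)=\chi'(\theta_j)/4$. The numbers $u_k=\eta_{j,k}v_{j,k}$ lie in $[0,C]$.

If $u_k>0$, then $x_{j,k}=\sum_{l<k}p_{k-l+1}u_l<\pi/2$, and so $\sum_{l\le k}p_{k-l}u_l\le C$. Consequently,

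$$\sum_{k,l<t}u_ku_l\,p_{|k-l|}\le C\sum_{k<t}u_k.$$

Fix a sample path and $t\le T$. Let $(X_k)$ be an auxiliary stationary walk, and put $Y=\sum_{k<t}u_k\mathbf 1_{\{X_k=j\}}$. Then $\mathbb EY=\theta_{j,t}$ and $\mathbb EY^2\le C\theta_{j,t}$. The Cauchy–Schwarz inequality gives $\theta_{j,t}\le C\,\mathbb P(Y>0)$.

By time $2T$, the walk visits $j$ on average $(2T+1)/N$ times. Given that it hits $j$ by time $T$, this average is at least $G(T)$. Hence

$$0\le\theta_{j,t}\le\frac{CT}{NG(T)}.$$

For $T\le cNG(T)$, this is at most $1$. Then $g_j(\theta_t)\ge1/8$ for all $j\in A$, and $|g(\theta_t)|^2\ge1/(64D^{\kappa+1})$. ∎

### I. Proof of Theorem 4

We use an energy argument of the kind known for relaxation systems [17]. We may assume that $T$ is large. Put $\bar v_t=\mathbb E[v_t|\mathcal F_t]$ and $y_t=\eta\sum_{k<t}p_{t-k+1}\bar v_k$.

*Step 1: Noise and disagreement.* Since $N\ge\sqrt T$, we have $p_s\le C/\sqrt s$ for $1\le s\le T$. Orthogonality of martingale differences gives $\mathbb E|x_t-y_t|^2\le C\eta^2\log T$ for $t\le T$. By transitivity,

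$$q_s(j,j)-q_s(i,j)=\tfrac12\sum_\lambda\lambda^s(\varphi(i)-\varphi(j))^2,$$

so (1)–(3) give $e_{j,t}(x_t)\le C\eta$. By Lemma 2, the bias $b_t=\bar v_t-g(y_t)$ satisfies $\mathbb E|b_t|^2\le C\eta^2\log T$.

*Step 2: Energy.* Let $\nu$ give mass $\lambda^2/N$ to each eigenvalue, counted with multiplicity. Define $Y_1(\lambda)=0$ and $Y_{t+1}=\lambda Y_t+\eta\bar v_t$. Then $y_t=\int Y_t\,d\nu$. Set

$$\mathcal D_t=\int|Y_{t+1}-Y_t|^2d\nu,\qquad \mathcal W_t=\int\frac{1-\lambda}2|Y_t|^2d\nu.$$

Since $\nu$ has mass at most one, $|y_{t+1}-y_t|^2\le\mathcal D_t$. The recursion for $Y_t$ gives

$$\eta\langle\bar v_t,Y_{t+1}-Y_t\rangle=\frac{1+\lambda}2|Y_{t+1}-Y_t|^2+\frac{1-\lambda}2\big(|Y_{t+1}|^2-|Y_t|^2\big).$$

On a ring, $(1+\lambda)/2\ge1/3$. Integrate against $\nu$, and use the smoothness of $J$ and Young's inequality. For small $\eta$ this yields

$$\eta\big(J(y_{t+1})-J(y_t)\big)\ge\tfrac16\mathcal D_t+\mathcal W_{t+1}-\mathcal W_t-3\eta^2|b_t|^2.$$

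Summing over time shows, for $t\le T+1$, that

$$\mathbb EJ(y_t)\ge J(0)-C\eta^3T\log T,\qquad \mathbb E\Big[\mathcal W_t+\sum_{k<t}\mathcal D_k\Big]\le C\eta.\tag{11}$$

The second bound uses $|J|\le C$ and $\eta^3T\log T=T^{-1/8}\log T\le C$.

*Step 3: Stationarity.* The eigenvalues are $(1+2\cos(2\pi k/N))/3$ for $0\le k<N$, so $\nu([1-1/T,1])\ge c/\sqrt T$. Integrate the inequality

$$\eta^2|\bar v_t|^2\le2|Y_{t+1}-Y_t|^2+2(1-\lambda)^2|Y_t|^2$$

over this interval. We obtain $c\eta^2|\bar v_t|^2/\sqrt T\le2\mathcal D_t+4\mathcal W_t/T$. By (11),

$$\frac1T\sum_{t\le T}\mathbb E|\bar v_t|^2\le\frac C{\eta\sqrt T}=CT^{-1/8}.$$

Choose $t$ minimizing $\mathbb E|\bar v_t|^2$. Step 1 and the first bound in (11) show that $x_t$ is a $CT^{-1/8}\log T$-solution. ∎
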